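# Multi-Item Lot Sizing with Minimum Order Quantities: A Capacity Threshold of 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-item lot sizing in which the items share a capacity in each period and every order must reach the minimum order quantity of its item. The objective is a non-negative linear holding cost, and there are no setup costs, setup times or backlogging. We determine how much extra capacity a polynomial algorithm needs in order to approximate the optimal cost. For minimum order quantities that are constant over time and at most $L$, we obtain $O(1/\varepsilon)$ times the optimal cost using at most $3/2+\varepsilon$ times each capacity plus $O(L/\varepsilon^2)$. Unless P = NP, no factor below $3/2$ suffices, even if any constant multiple of $L$ is added and the cost may be exponentially larger than optimal. If the minimum order quantities may decrease over time, then no constant factor suffices unless P = NP.

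## 1 Introduction

The multi-item capacitated lot sizing problem asks how to share a production resource among several items over a finite horizon. We study the version with minimum order quantity (MOQ), in which an item is either not produced in a period or is produced in at least a prescribed amount. Anderson and Cheah [1] introduced the MOQ requirement in the multi-item setting. Most of the theory developed since then concerns a single item.

We are given $n$ items and $T$ periods. Item $i$ has demands $d_{it}\ge 0$, holding costs $h_{it}\ge 0$ and an MOQ $l_i>0$. Period $t$ has capacity $C_t\ge0$. All data are rational. We write $D_{it}$ and $X_{it}$ for the cumulative demand and production through period $t$, with $D_{i0}=X_{i0}=0$, and we omit $i$ when discussing one item. In the notation of Park and Klabjan [2], a *plan* for an item is a point of

$$S(l,\infty)=\left\{x\in\mathbb R^T:\ X_t\ge D_t,\ \ x_t\in\{0\}\cup[l,\infty),\ \ t=1,\dots,T\right\}.$$

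The set $S(l_t,\infty)$ is defined in the same way with a time-dependent MOQ.

A *solution* consists of one plan per item. Its *cost* is $\sum_{i,t}h_{it}(X_{it}-D_{it})$, and its *load* in period $t$ is $\sum_i x_{it}$. It is *feasible* if no load exceeds its capacity. Let OPT be the least cost of a feasible solution and let $L$ be the largest MOQ. Non-increasing prices $p_1\ge\dots\ge p_T\ge p_{T+1}=0$, as in [2], correspond to $h_t=p_t-p_{t+1}$ after the constant $\sum_t p_td_t$ is removed. Our upper bounds remain valid if this constant is restored. Our lower bounds concern the holding cost alone.

Deciding feasibility already contains bin packing, so a general guarantee must allow some extra capacity. An *$(\alpha,\beta,\kappa)$-algorithm* is a polynomial algorithm that, for every feasible instance, returns a solution with

$$\text{cost}\le \alpha\cdot\mathrm{OPT}\qquad\text{and}\qquad \text{load in period }t\ \le\ \beta C_t+\kappa L\quad\text{for all }t.$$

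Demands and MOQs are always respected exactly. We ask for the smallest $\beta$ that can be attained with constant $\alpha$ and $\kappa$. This is the overload that remains when each MOQ is small compared with the capacity.

The related literature falls into two groups:

1. exact algorithms and formulations for lot sizing with MOQ, and
2. approximation algorithms for items that share a capacity.

For one item with constant MOQ and constant or infinite capacity, polynomial algorithms are due to Lee [3], Okhrin and Richter [4], Hellion *et al* [5] and Koca *et al* [6]. Recent work in this line includes Mehiri *et al* [7] and Papadopoulos [8]. Park and Klabjan [2] solved the case of non-increasing MOQ with constant capacity and non-increasing prices. They also gave linear programming (LP) extended formulations for constant MOQ under such prices. For several items, Constantino [9] derived valid inequalities, and heuristics appear in [1, 10]. We know of no worst-case guarantee for several items with MOQs and a shared capacity.

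With joint setup costs in place of MOQs, Levi *et al* [11] and Li [12] obtained constant factor approximations. If the size of every lot is fixed in advance, our problem becomes a generalized assignment problem, and the algorithm of Shmoys and Tardos [13] gives $\alpha=\beta=\kappa=1$. This suggests that $\beta$ close to $1$ should be attainable with MOQs as well. We show that the answer is $3/2$. Table 1 places this result next to the single item cases.

| | One item, constant capacity | Many items, shared capacity |
|---|---|---|
| Constant MOQ | polynomial [4, 5, 6] | threshold $\beta=3/2$: Sections 3 and 4.1 |
| Non-increasing MOQ | polynomial [2] | no constant $\beta$: Section 4.2 |

Table 1: Lot sizing with MOQ and non-negative holding costs (lower bounds assume P $\ne$ NP)

We make the following contributions.

1. For constant MOQs, arbitrary capacities and every $\varepsilon\in(0,1]$, we give a deterministic $(O(1/\varepsilon),\,3/2+\varepsilon,\,O(1/\varepsilon^2))$-algorithm. The guarantee is relative to the LP that combines single item extended formulations with the capacity constraints.
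2. Unless P = NP, there is no $(2^{nT},\beta,\kappa)$-algorithm for any constants $\beta<3/2$ and $\kappa$. This holds even with a constant capacity and a common MOQ.
3. For non-increasing MOQs, the same impossibility holds for every constant $\beta$.

The number $3/2$ has a simple source. A plan that carries a tiny surplus can place a long run of orders slightly later, but it must eventually merge two orders to shed the surplus. Suppose an optimal solution gives the surplus to a fraction $g$ of the items, and we cannot tell which ones. Giving it to no item overloads some periods by the factor $1/(1-g)$. Giving it to all items overloads other periods by $2/(1+g)$. Both factors equal $3/2$ at $g=1/3$. The algorithm shows that nothing worse can happen.

Section 2 describes the LP and a normal form for its solutions. Section 3 presents the algorithm, and Section 4 contains the lower bounds. The lemmas are proved in the appendix.

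## 2 Linear Programming Extended Formulation

We use the relaxation

$$z_{LP}=\min\Big\{\sum_{i,t}h_{it}(\bar X_{it}-D_{it}):\ \ \bar x_i\in\operatorname{conv}S(l_i,\infty)\ \text{ for all }i,\quad \sum_i\bar x_{it}\le C_t\ \text{ for all }t\Big\}.\tag{1}$$

Clearly $z_{LP}\le\mathrm{OPT}$. The first lemma is a standard consequence of the regeneration point structure of extreme plans [14, 5].

**Lemma 1.** The set $\operatorname{conv}S(l,\infty)$ has an extended formulation of polynomial size. Given a point $\bar x$ of this set, we can compute in polynomial time a distribution on polynomially many plans such that $\mathbb E\,x\le\bar x$ and every plan has $X_T\le D_T+Tl$.

The next lemma replaces such a distribution by a single function.

**Lemma 2.** Let $\bar x\in\operatorname{conv}S(l,\infty)$. There are a non-decreasing step function $\varphi:\mathbb R\to\mathbb R$ and numbers $0=q_0\le q_1\le\dots\le q_T$ such that

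(i) $\varphi=0$ on $[0,1)$, and $s(q):=\varphi(q+1)-\varphi(q)\in[l,2l]$ for all $q$;

(ii) $\bar X_t=\int_{q_t}^{q_t+1}\varphi(q)\,dq$, and hence $\bar x_t=\int_{q_{t-1}}^{q_t}s(q)\,dq$;

(iii) $\varphi(q_t)\ge D_t$.

We regard $q$ as a private clock of the item, on which period $t$ is the interval $[q_{t-1},q_t)$. The lot available at time $q$ has size $s(q)$ and raises cumulative production from $\varphi(q)$ to $\varphi(q+1)$.

**Example.** Let $l=10$ and $d=(10,1,9,10,10)$. Give weight $2/3$ to the plan $(10,10,0,10,10)$ and weight $1/3$ to the plan $(11,0,10,19,0)$. Then $(q_1,\dots,q_5)=(1,\frac53,2,3,\frac{11}3)$, and $\varphi$ is as follows.

| $q$ | $[0,1)$ | $[1,\frac53)$ | $[\frac53,2)$ | $[2,\frac83)$ | $[\frac83,3)$ | $[3,\frac{11}3)$ | $[\frac{11}3,\frac{14}3)$ |
|---|---|---|---|---|---|---|---|
| $\varphi$ | 0 | 10 | 11 | 20 | 21 | 30 | 40 |

In particular, $\bar x_2=20/3$ and $\bar x_4=13$. □

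For $\theta\in[0,1)$, let $X^\theta_t$ be the value of $\varphi$ at the unique point of $\theta+\mathbb Z$ in $[q_t,q_t+1)$. This is systematic sampling [15]. By Lemma 2, $x^\theta$ is a plan, and its mean over a uniform $\theta$ is $\bar x$. Both $X_t^\theta$ and $\bar X_t$ lie in $[\varphi(q_t),\varphi(q_t)+2l]$, so

$$|x^\theta_t-\bar x_t|\le 4l.\tag{2}$$

We use (2) to bound the length of the clock.

**Lemma 3.** Given $\bar x\in\operatorname{conv}S(l,\infty)$, we can compute in polynomial time a vector $f\ge0$ and new demands, with plan set $S'$, such that

(i) $\bar x-f\in\operatorname{conv}S'$ and $\bar x_t-f_t\le 6l$ for all $t$;

(ii) $x'+f\in S(l,\infty)$ for all $x'\in S'$;

(iii) for every vector $x'$, the original cost of $x'+f$ equals the new cost of $x'$ plus a non-negative constant.

We apply Lemma 3 to every item of an optimal solution to (1) and reduce $C_t$ by $\sum_i f_{it}$. A rounding guarantee with $\alpha,\beta\ge1$ for the reduced instance implies the same guarantee for the original one. We may therefore assume the following.

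| Bounded production assumption | $\bar x_{it}\le 6l_i$ for all $i,t$ |
|---|---|

Then $q_T\le 6T$ and $D_T\le 6Tl$. The construction in Lemma 2, restricted to $[0,q_T+3]$, has polynomially many steps and takes polynomial time.

Independent randomized rounding [16] now gives a bound whose additive term grows with the horizon.

**Proposition 1.** Let $\varepsilon,\delta\in(0,1)$, and choose $x_i^{\theta_i}$ with independent uniform $\theta_i$. The expected cost is $z_{LP}$. With probability at least $1-\delta$, every load is at most $(1+\varepsilon)C_t+20L\ln(T/\delta)/\varepsilon$.

*Proof.* By (2), the load $A$ of a period is a sum of independent variables in $[0,10L]$. The Chernoff bound gives $\Pr[A\ge(1+\varepsilon)\mathbb EA+10L\lambda]\le(1+\varepsilon)^{-\lambda}$. Take $\lambda=2\ln(T/\delta)/\varepsilon$ and sum over the periods. □

We will see in Proposition 2 that, for $\beta<3/2$, no rounding of (1) avoids the logarithm.

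## 3 Polynomial Case: Capacity Factor above 3/2

Fix a rational $\varepsilon\in(0,1]$ and let $\eta=\varepsilon/100$. Sections 3.1 and 3.2 treat one item, measured in units such that $l=1$. Section 3.3 combines the items.

The difficulty with $x^\theta$ is that a single choice affects the load throughout the horizon. We replace it by many choices, each of which affects only a bounded amount of production.

### 3.1 Frames and Lots

Define

$$J(q)=\int_q^{q+1}\big(\varphi(r)-\varphi(q)\big)\,dr\in[0,2].$$

By Lemma 2, the LP inventory is a sum of two non-negative terms:

$$\bar X_t-D_t=J(q_t)+\big(\varphi(q_t)-D_t\big).\tag{3}$$

We call $t\in\{0,\dots,T\}$ *critical* if $J(q_t)\le\eta$. In a non-critical period we can afford to hold a few extra lots. In a critical period this may be far too expensive.

**Anchors.** Scan the critical $t$ in non-decreasing order of $J(q_t)$, starting with $t=0$. If a previously chosen anchor lies within distance $3\eta$ of $q_t$, *attach* $t$ to it. Otherwise make $q_t$ an *anchor* and attach $t$ to it. Thus every critical $t$ is attached to an anchor $a$ with $|a-q_t|\le3\eta$ and $J(a)\le J(q_t)$.

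**Lemma 4.** If $0<y\le1$ and $J(q+y)\le\eta$, then $J(q)\ge(1-y)(y-\eta)$. Distinct anchors are more than $2/3$ apart.

**Frames.** Between consecutive anchors $a<a'$, insert those points $a+1,a+2,\dots$ that are smaller than $a'-2/3$. After the last anchor, take unit steps until $q_T$ is reached or passed. Denote the anchors and the inserted points by $0=b_0<\dots<b_K$, where $b_K\ge q_T$. The *frames* $[b_k,b_{k+1})$ satisfy

$$\tfrac23<b_{k+1}-b_k\le\tfrac53,\qquad b_{k+1}=b_k+1\ \text{ unless $b_{k+1}$ is an anchor}.\tag{4}$$

For critical $t$, let $b_{k(t)}$ be its anchor. Put $J_k=J(b_k)$ and, for $k<K$,

$$\sigma_k=\max\{0,\ \varphi(b_{k+1})-\varphi(b_k)-1\}\le3,\qquad \omega_k=J_k+\sigma_k\le5.$$

**Cuts.** Lay half-open intervals of lengths $\eta\omega_0,\dots,\eta\omega_{K-1}$ end to end on an auxiliary line, starting at $0$. A *cut pattern* selects one point from each unit interval $[j,j+1)$, $j\in\mathbb Z$, that meets their union. Let $\chi_k$ be the number of selected points in interval $k$, and set $\chi_K=0$. If the points are selected uniformly, then $\mathbb E\chi_k=\eta\omega_k$.

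Index $k$ is a *cut* if $\chi_k\ge1$. We split $\{0,\dots,K\}$ after every cut and call the pieces *blocks*. This is a weighted form of the shifting technique [17].

**Lots.** Each block $B$ receives a *phase* $\theta_B\in[0,\frac13)$. For $k\in B$, let $m_k$ be the unique point of $\theta_B+\frac13\mathbb Z$ in $[b_k+\frac23,\,b_k+1)$, and let $v_k=\varphi(m_k)$. Keeping only the last third of a unit interval is in the spirit of filtering [18]. By (4), the $m_k$ increase with $k$.

Consecutive values $v_k$ may be too close for the MOQ. We therefore set $V_K=v_K$ and, for $k=K-1,\dots,0$,

$$V_k=\begin{cases}v_k&\text{if }V_{k+1}\ge v_k+1,\\ V_{k+1}&\text{otherwise.}\end{cases}$$

Lot $k$ has size $Z_k=V_{k+1}-V_k$ and *window* $[b_k+3\eta,\,m_k]$. A lot placed at time $q$ is produced in the period containing $q$. If $q\ge q_T$, it is not produced.

The value $V_k$ may depend on several phases, so we bound it by a quantity that depends on one. For $k<K$, let $A_k$ be the event $\{m_k\ge b_{k+1}\}$ if $k$ is not a cut, and the event $\{v_k>\varphi(b_{k+1})-1\}$ if $k$ is a cut. Let $A_K$ be empty. Define

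$$Y_k=v_k-\varphi(b_k)+\mathbf 1[A_k]\ \ge 0.$$

Given the cut pattern, $Y_k$ depends only on the phase of the block containing $k$.

**Lemma 5.** For every cut pattern and all phases, $V_0=0$, $Z_k\in\{0\}\cup[1,5]$, $v_k\le V_k<v_k+1$ and $V_k\le\varphi(b_k)+Y_k$. Placing each lot anywhere in its window gives a plan, and this plan satisfies

$$X_t-\varphi(q_t)\le\begin{cases}2J(q_t)+Y_{k(t)}&\text{if $t$ is critical,}\\ 7J(q_t)/\eta&\text{otherwise.}\end{cases}$$

### 3.2 Fractional Placement of the Lots

Call $k<K$ *regular* if it is not a cut and $m_k<b_{k+1}$. Let $R_k=s(m_k)-1$ if $k$ is regular, and $R_k=0$ otherwise. For $0\le k<K$, let $u_k$ be the uniform probability measure on $[b_k+3\eta,\,b_k+\frac23)$. For other $k$, let $u_k=0$.

We place the amount $R_k$ of lot $k$ at time $m_k$, and we spread the remainder $Z_k-R_k$ according to $u_k$. Both parts lie in the window of the lot.

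Let $Y_k^*=Y_k$ if $b_k$ is an anchor, and let $Y^*_k=0$ for all other indices.

**Lemma 6.** For all $k<K$, we have $0\le Z_k-R_k\le 1+4\chi_k+\chi_{k+1}+Y^*_{k+1}+Y^*_{k+2}$.

Write $\delta_m$ for the unit mass at $m$. By Lemma 6, the fractional placement is dominated by the measure

$$\mu=\sum_{k<K}(1+4\chi_k+\chi_{k+1})\,u_k+\sum_B\mu_B,\qquad \mu_B=\sum_{k\in B}\Big(R_k\,\delta_{m_k}+Y_k^*(u_{k-1}+u_{k-2})\Big).\tag{5}$$

Given the cut pattern, $\mu_B$ depends only on $\theta_B$.

The factor $3/2$ arises twice in (5). One unit spread over two thirds of a unit interval has density $\frac32\le\frac32s$, because $s\ge1$. The point masses have expected density at most $3(s-1)\le\frac32s$, because $s\le2$. The other terms are small in expectation.

**Example (continued).** We have $(b_0,\dots,b_3)=(0,1,2,\frac{11}3)$. In the original units, $V=(0,11,21,40)$ for all phases. The lot of size $10$ falls in period 2, where the LP produces $20/3$. The lot of size $19$ falls in period 4, where the LP produces $13$. □

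For $k<K$, let $\nu_k=4u_k+2u_{k-1}+u_{k-2}$. Let $\rho_k$ be the probability that $v_k>\varphi(b_{k+1})-1$ under a uniform phase, and set $\rho_K=0$.

**Lemma 7.** There is a measure $\nu$ such that the following statements hold for every cut pattern. Expectations are over uniform phases.

(i) $\mathbb EY_k\le 9J_k+\chi_k\rho_k$ for all $k$, and $\omega_k\rho_k\le4J_k$ for $k<K$.

(ii) $\mathbb E\mu\le\nu+\sum_{k<K}\chi_k\nu_k$. The measure $\nu+\sum_{k<K}\eta\omega_k\nu_k$ has density at most $\frac32(1+61\eta)\,s(q)$.

(iii) The expected total mass of each $\mu_B$ is at most $43/\eta$.

### 3.3 Summary of Overall Algorithm

We now return to the original units. The *load vector* of a measure on the clock of item $i$ has as its $t$-th entry $l_i$ times the mass of $[q_{i,t-1},q_{it})$. We also define

$$\Gamma=\sum_i\sum_{t\ge1\text{ critical}}l_ih_{it}Y_{i,k(t)},\qquad \Gamma_0=\sum_i\sum_{t\ge1\text{ critical}}l_ih_{it}J_i(q_{it}).$$

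The algorithm applies Lemma 10 of Appendix B three times. That lemma takes a family of random choices, each outcome of which has a cost and a load vector of total size at most $\Delta$. It fixes all the choices so that the cost is at most its expectation and each load exceeds its expectation by at most $2\Delta$.

---

**Algorithm 1** RoundMOQ

**Input:** an instance with constant MOQs, and $\varepsilon$

**Output:** a solution

- **Step 0** Solve (1) and apply Lemma 3. Compute $\varphi$ and the frames of every item.
- **Step 1** Fix the cut patterns of all items by Lemma 10.
- **Step 2** Fix the phases of all blocks by Lemma 10.
- **Step 3** Round the fractional placement of all lots by Lemma 10, and add back the vectors $f_i$.

---

**Theorem 1.** Suppose that each item has a constant MOQ and that (1) is feasible. For every rational $\varepsilon\in(0,1]$, Algorithm 1 runs in polynomial time and returns a solution with

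$$\text{cost}\le\frac{700}{\varepsilon}\,z_{LP}\qquad\text{and}\qquad\text{load in period }t\ \le\ \Big(\frac32+\varepsilon\Big)C_t+\frac{10^6}{\varepsilon^2}L\quad\text{for all }t.$$

*Proof.* In Step 1 there is one uniform choice for each unit interval on the auxiliary line of each item. Selecting a point of interval $k$ has the load vector of $\nu_k$, whose size is at most $7L$. Its cost is $l_i\rho_k$ times the sum of $h_{it}$ over the critical $t\ge1$ with $k(t)=k$. A point beyond the last interval has zero load and cost.

Recall that $\mathbb E\chi_k=\eta\omega_k$. By Lemma 2(ii), the measure with density $s$ has load vector $\bar x_i$. Hence, by Lemma 7(i)–(ii), Step 1 yields cut patterns for which, over uniform phases,

$$\mathbb E\,\Gamma\le(9+4\eta)\Gamma_0,\qquad \mathbb E\big[\text{total load of the measures (5) in period }t\big]\le\tfrac32(1+61\eta)C_t+14L.\tag{6}$$

In Step 2 there is one choice for each block. Its load vector is that of $\mu_B$, and its cost is the contribution of $B$ to $\Gamma$. The range $[0,\frac13)$ splits into polynomially many intervals on which this vector, this cost and the mass of $\mu_B$ are constant. These intervals serve as the outcomes.

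We discard the phases for which $\mu_B$ has mass greater than $43/\eta^2$. By Lemma 7(iii) and Markov's inequality, they have probability at most $\eta$. All quantities are non-negative, so conditioning on the remaining phases multiplies the bounds in (6) by at most $1/(1-\eta)$. Lemma 10 with $\Delta=43L/\eta^2$ now gives phases such that $\Gamma\le11\Gamma_0$ and the fractional placement has load at most

$$\frac{\frac32(1+61\eta)C_t+14L}{1-\eta}+\frac{86L}{\eta^2}\ \le\ \Big(\frac32+95\eta\Big)C_t+15L+\frac{86L}{\eta^2}.$$

In Step 3 each non-zero lot chooses a period, or a time beyond $q_T$, with probabilities proportional to its fractional placement. All costs in this step are zero. Lots have size at most $5L$, so each load grows by at most $10L$. Since $\eta=\varepsilon/100$, the load bound follows.

Every lot is placed in its window, so Lemma 5 applies. The result is a solution of cost at most

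$$\sum_{i,t}h_{it}\big(l_i\varphi_i(q_{it})-D_{it}\big)+2\Gamma_0+\Gamma+\frac7\eta\sum_i\sum_{t\text{ non-critical}}l_ih_{it}J_i(q_{it}).$$

We have $2\Gamma_0+\Gamma\le13\Gamma_0$. By (3), the cost is therefore at most $(7/\eta)z_{LP}$.

Finally, each item has $O(T)$ frames, so every step involves polynomially many choices and outcomes. □

## 4 Hard Cases

Both reductions start from the following result. Reducing coloring to load balancing follows Chekuri and Khanna [19]. The additional task here is to make a lot sizing plan retain its color over a long horizon.

**Theorem (Guruswami and Lee [20]).** Fix integers $Q,P\ge2$ and $\xi>0$. Given a $QP$-uniform hypergraph $(V,\mathcal E)$, it is NP-hard to distinguish between the following cases.

- *Yes:* there is a $P$-coloring of $V$ in which every color appears at least $Q-1$ times on every edge.
- *No:* every set of at least $\xi|V|$ vertices contains an edge.

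### 4.1 Case: $S(l,\infty)$ with Capacity Factor below 3/2

Let $Q$ be even and let $(V,\mathcal E)$ be $3Q$-uniform. Taking $Q/2$ disjoint copies preserves both cases, so we assume that $Q/2$ divides $|V|$. Let $M\ge2$ be an integer.

The items are the vertices of three disjoint copies of this hypergraph. Partition $V$ into sets of size $Q/2$. The three copies of such a set form a *bundle* of $3Q/2$ items. Every MOQ equals $M$, and every capacity equals $C=(2Q+1)M$.

The horizon consists of *pairs* of periods, each with an *early* and a *late* period. For all items, the holding cost is $0$ in early periods and $1$ in late periods, except that it is $M$ in period $T$. There are three types of pairs, which occur in the order of the rows of Table 2. An item has demand only in its own opening pair, the pairs of the edges containing it, and the closing pair of its bundle. The table also shows two plans for an item.

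| Type of pair | Demand | Low plan | High plan |
|---|---|---|---|
| Opening (one per item) | $(0,M)$ | $(0,M)$ | $(0,M+1)$ |
| Edge (one per edge of each copy) | $(1,M-1)$ | $(M,0)$ | $(0,M)$ |
| Closing (one per bundle) | $(M,M)$ | $(M,M)$ | $(2M-1,0)$ |

Table 2: Demand and production of an item in its own pairs

**Lemma 8.** Let $0<\xi<1/2$. The instance always has $z_{LP}\le nT$. In the Yes case, it is feasible and $\mathrm{OPT}\le nT$. In the No case, every solution of cost less than $\xi M$ has load at least $(1-2\xi)3QM$ in some period.

**Theorem 2.** Let $\beta<3/2$ and $\kappa$ be non-negative constants. Unless P = NP, there is no $(2^{nT},\beta,\kappa)$-algorithm. This holds even when the capacity is constant, all items have the same constant MOQ, and the holding costs depend only on the period.

*Proof.* Write $\beta=3/2-\varepsilon$. Take $P=3$, $\xi=\varepsilon/6$ and an even $Q>(\kappa+2)/\varepsilon$. Let $M=\lceil1/\xi\rceil\,2^{nT}nT+1$, which has polynomially many bits. Then

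$$(1-2\xi)3QM-\beta C>(\varepsilon Q-2)M>\kappa L.\tag{7}$$

In the Yes case, the algorithm must return a solution with cost at most $2^{nT}nT<\xi M$ and loads at most $\beta C+\kappa L$. By Lemma 8 and (7), no such solution exists in the No case. The algorithm would therefore distinguish the two cases. □

The same instance gives an unconditional bound, which matches the logarithm in Proposition 1.

**Proposition 2.** For every $\beta\in[1,3/2)$ there is a $c>0$ with the following property. There are instances with arbitrarily large $T$ in which (1) is feasible, and every solution of cost at most $2^{nT}z_{LP}$ has load greater than $\beta C_t+cL\log T$ in some period $t$.

*Proof.* Choose $\varepsilon$, $\xi$ and $M$ as above, and let the even number $Q$ grow. Use the complete $3Q$-uniform hypergraph on $Q\lceil3/\xi\rceil$ vertices. It is a No instance, and $\log T=O(Q/\varepsilon)$. The claim follows from Lemma 8 and the first inequality of (7). □

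### 4.2 Case: $S(l_t,\infty)$ with Non-increasing MOQ

A decreasing MOQ allows an item to shed a surplus gradually. We use this to encode a choice among many colors. Let $Q=P$, so that the hypergraph is $P^2$-uniform. The items are its $n$ vertices.

The horizon consists of *rounds*, each with $P$ early periods followed by one late period. Holding costs are as in Section 4.1, and every capacity equals $C=4PM$. There is first an opening round for each item. Then come the rounds $(c,r,e)$ in lexicographic order, where $c\in\{1,\dots,P\}$, $r\in\{1,\dots,nP\}$ and $e\in\mathcal E$.

Fix an item $v$. Number the pairs $(r,e)$ with $v\in e$ lexicographically as $j=1,\dots,g$. If $(r,e)$ has number $j$, each round $(c,r,e)$ has *level* $j$ for $v$. Define

$$a_g=0,\qquad a_{j-1}=Pa_j+1\quad(j=g,\dots,1).$$

Let $a^*$ be the largest value of $a_0$ over all items, and let $M>Pa^*$. The data of item $v$ are as follows.

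1. Its MOQ starts at $M+Pa_0$. It falls by $a_{j-1}-a_j$ at the start of the late period of each round of level $j$, and is otherwise unchanged. It thus stays in $[M,2M]$.
2. In the late period of its opening round, its demand is $M+(P-1)a_0$.
3. Consider a round of level $j$ whose early periods have MOQ $\lambda$. The demand is $a_{j-1}$ in the last early period and $\lambda-a_{j-1}$ in the late period.

All other demands are zero.

**Lemma 9.** Let $\xi=1/P$. In the Yes case, the instance is feasible and $\mathrm{OPT}\le nTa^*$. In the No case, every solution of cost less than $M$ has load at least $P^2M$ in some period.

**Theorem 3.** Let $\beta$ and $\kappa$ be non-negative constants. Unless P = NP, there is no $(2^{nT},\beta,\kappa)$-algorithm for items with non-increasing MOQs. This holds even when the capacity is constant and all MOQs are within a factor $2$ of each other.

*Proof.* Take an integer $P>\max\{1,4\beta+2\kappa\}$ and $M=(2^{nT}nT+P)a^*+1$. All numbers have polynomially many bits, and $\beta C+\kappa L\le(4\beta P+2\kappa)M<P^2M$. By Lemma 9, a solution with cost less than $M$ and loads at most $\beta C+\kappa L$ is returned in the Yes case and does not exist in the No case. □

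## 5 Conclusions

For constant MOQs and a shared capacity, $3/2$ is the threshold for approximating the holding cost when a bounded number of additional lots per period is allowed. Above it, rounding the natural LP gives a constant factor. Below it, even an exponential factor is NP-hard. Non-increasing MOQs are tractable for one item, but with many items they admit no constant capacity factor unless P = NP.

Several questions remain. We have not settled the value $\beta=3/2$ itself, or whether the cost factor must grow as $\varepsilon$ tends to $0$. The constants in Theorem 1 were not optimized and are too large for practical use. Our lower bounds rely on holding costs that vary over time, so a smaller factor may be possible when costs and capacity are both stationary. Setup costs, setup times and backlogging are not covered.

## APPENDIX

## A Proof of Lemmas

### Proof of Lemma 1

The plans with a given set of production periods form a polyhedron in $\mathbb R^T_+$. At a vertex, every $X_t$ is linked to some $X_a=D_a$, $0\le a\le T$, by consecutive periods that produce exactly $0$ or $l$. Otherwise the whole linked run of variables $X_t$ could be shifted slightly up and down. Hence $X_t$ belongs to

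$$G=\{D_a+jl:\ 0\le a\le T,\ j\in\mathbb Z,\ |j|\le T\}.$$

Build a layered network with a source $(0,0)$ and nodes $(t,v)$ for $t\ge1$ and $v\in G$, $v\ge D_t$. Join $(t-1,v)$ to $(t,v')$ if $v'=v$ or $v'\ge v+l$. The paths from the source to layer $T$ are plans, and they include all the vertices above. Also, adding any amount of at least $l$ to one coordinate of a plan gives a plan.

It follows that $\operatorname{conv}S(l,\infty)$ is the sum of $\mathbb R_+^T$ and the convex hull of the path plans. The latter is a linear image of the unit flow polytope of the network. Flow decomposition gives the required distribution. □

### Proof of Lemma 2

Scale so that $l=1$, and draw a plan from the distribution of Lemma 1. Its distinct values $X_0,\dots,X_T$ are at least $1$ apart. Subdivide the gaps into pieces of length in $[1,2]$, and continue by unit steps below $0$ and above $X_T$. This gives a random increasing sequence $(\lambda_j)_{j\in\mathbb Z}$ that has $\lambda_0=0$ and contains every $X_t$. Define

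$$N(v)=\mathbb E\min\{j:\lambda_j>v\},\qquad \varphi(q)=\min\{v:N(v)>q\}.$$

The function $N$ is a non-decreasing right-continuous step function, and $\varphi(q)\le v$ if and only if $N(v)>q$.

Since $N=0$ on $[-1,0)$ and $N=1$ on $[0,1)$, we have $\varphi=0$ on $[0,1)$. The bounds on the gaps give $N(v+1)\le N(v)+1\le N(v+2)$. Therefore $N(\varphi(q)+2)>q+1$ and $N(\varphi(q+1)-1)>q$. These two inequalities say that $1\le s(q)\le2$, which proves (i).

The function $\Phi(q)=\int_q^{q+1}\varphi$ satisfies $\Phi(0)=0$ and $\Phi(q')-\Phi(q)=\int_q^{q'}s$. It is thus an increasing bijection of $\mathbb R$. Setting $q_t=\Phi^{-1}(\bar X_t)$ gives (ii).

For (iii), let $q^*$ be the left limit of $N$ at $D_t$, so that $\varphi(q)\ge D_t$ for all $q\ge q^*$. For $v\ge D_t$, the difference $N(v)-q^*$ is the expected number of points $\lambda_j$ in $[D_t,v]$. It is at least $\Pr[X_t\le v]$. Hence

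$$\Phi(q^*)=D_t+\int_{D_t}^\infty\max\{0,\,q^*+1-N(v)\}\,dv\le D_t+\int_{D_t}^\infty\Pr[X_t>v]\,dv=\mathbb EX_t\le\bar X_t.$$

So $q_t\ge q^*$, and (iii) follows. □

### Proof of Lemma 3

Let $f_t=\bar x_t-5l$ if $\bar x_t\ge6l$, and $f_t=0$ otherwise. Let $F_t=f_1+\dots+f_t$, and define the new cumulative demands by $D'_t=\max_{0\le\tau\le t}(D_\tau-F_\tau)$.

By (2), $x^\theta_t-f_t\ge l$ whenever $f_t>0$. Thus $x^\theta-f$ respects the MOQ. Its cumulative sums are non-decreasing and at least $D_t-F_t$, so $x^\theta-f\in S'$. Averaging over $\theta$ gives (i). The plans $x^\theta$ are used only in this argument and need not be computed.

Statement (ii) holds because $f_t\in\{0\}\cup[l,\infty)$ and $D'_t+F_t\ge D_t$. The constant in (iii) is $\sum_th_t(D'_t+F_t-D_t)$. □

### Proof of Lemma 4

With $\Phi$ as above, $J=\Phi-\varphi$. Since $s\ge1$,

$$\varphi(q+y)\ge\Phi(q+y)-\eta\ge\Phi(q)+y-\eta\ge\varphi(q)+y-\eta.$$

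Monotonicity of $\varphi$ gives, for all $q$ and all $y\in[0,1]$,

$$J(q)\ge(1-y)\big(\varphi(q+y)-\varphi(q)\big).\tag{8}$$

Together these prove the first statement.

Anchors are more than $3\eta$ apart by construction. The concave function $(1-y)(y-\eta)$ exceeds $\eta$ at $y=3\eta$ and at $y=2/3$, and hence between them. So no two anchors are at a distance in $[3\eta,2/3]$. □

### Proof of Lemma 5

The $v_k$ are non-decreasing, so backward induction gives $v_k\le V_k<v_k+1$. We have $m_0<1<m_1$, hence $v_0=0$, $v_1\ge1$ and $V_0=0$. By definition, $Z_k$ is $0$ or at least $1$. By (4), $m_{k+1}<m_k+2$. Thus $v_{k+1}\le v_k+4$ and $Z_k\le5$.

Suppose $k$ is regular, that is, $k$ is not a cut and $m_k<b_{k+1}$. Then $m_{k+1}$ is the largest point of $m_k+\frac13\mathbb Z$ below $b_{k+1}+1$, and $m_k+1$ is one such point. Therefore

$$k\text{ regular}\ \Longrightarrow\ m_{k+1}\ge m_k+1,\quad v_{k+1}\ge v_k+s(m_k),\quad V_k=v_k.\tag{9}$$

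Now suppose $V_k\ne v_k$. If $k$ is not a cut, then $A_k$ holds by (9). If $k$ is a cut, then $v_k>V_{k+1}-1\ge\varphi(b_{k+1})-1$, so $A_k$ holds again. This proves $V_k\le\varphi(b_k)+Y_k$.

Place the lots in their windows. The production in each period is a sum of lots, so it respects the MOQ. Given $t$, let $k$ be the first index with $m_k\ge q_t$. Lots $0,\dots,k-1$ are placed before $q_t$, and so $X_t\ge V_k\ge\varphi(q_t)\ge D_t$. We thus have a plan.

For the upper bounds, note that $X_t\le V_k$ whenever $b_k+3\eta\ge q_t$. We distinguish two cases.

1. Case: $t$ is critical.
   Take $k=k(t)$, so that $X_t\le\varphi(b_k)+Y_k$. If $b_k\le q_t$, then $\varphi(b_k)\le\varphi(q_t)$. Otherwise, (8) with $y=b_k-q_t\le3\eta$ gives $\varphi(b_k)\le\varphi(q_t)+2J(q_t)$.
2. Case: $t$ is not critical.
   Take the first $k$ with $b_k\ge q_t$. By (4), $m_k<q_t+3$. Hence $X_t\le v_k+1\le\varphi(q_t)+7$, and $7\le7J(q_t)/\eta$. □

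### Proof of Lemma 6

We consider three cases.

1. Case: $k$ is a cut.
   Then $R_k=0$ and $Z_k\le5\le1+4\chi_k$.
2. Case: $k$ is neither a cut nor regular.
   Then $R_k=0$ and $b_{k+1}\le m_k<b_k+1$. By (4), $b_{k+1}$ is an anchor. Hence
   $$Z_k\le V_{k+1}-v_k\le V_{k+1}-\varphi(b_{k+1})\le Y^*_{k+1}.\tag{10}$$
3. Case: $k$ is regular.
   By (9), $Z_k-R_k=1+w$, where $w=V_{k+1}-\varphi(m_k+1)\ge0$.

   (a) Suppose $b_{k+1}$ is an anchor. Since $m_k+1\ge b_k+\frac53\ge b_{k+1}$, we get $w\le Y^*_{k+1}$.

   (b) Otherwise $b_{k+1}=b_k+1$ and $m_{k+1}=m_k+1$, so $w=V_{k+1}-v_{k+1}<1$. The bound holds if $w=0$ or if $k+1$ is a cut. In the remaining case, $k+1<K$, $V_{k+1}=V_{k+2}$, and $k+1$ is not regular by (9). Applying (10) to $k+1$ gives $w=V_{k+2}-v_{k+1}\le Y^*_{k+2}$. □

### Proof of Lemma 7

(i) The point $m_k$ is uniform on $[b_k+\frac23,b_k+1)$, so

$$\mathbb E\big[v_k-\varphi(b_k)\big]\le3J_k.\tag{11}$$

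If $k$ is a cut, then $\Pr[A_k]=\rho_k\le\chi_k\rho_k$. Suppose $k<K$ is not a cut, and let $y=b_{k+1}-b_k$. If $y\ge1$, then $A_k$ is empty. If $y<1$, then $b_{k+1}$ is an anchor, and Lemma 4 with $y>2/3$ gives $J_k\ge(1-y)/2$. So $\Pr[A_k]=3(1-y)\le6J_k$. This proves the first inequality.

If $\sigma_k>0$, then $\rho_k=\Pr[v_k-\varphi(b_k)>\sigma_k]$. By (11) and Markov's inequality, $\sigma_k\rho_k\le3J_k$. This also holds if $\sigma_k=0$. Hence $\omega_k\rho_k\le4J_k$.

(ii) The measure $\mathbb E[R_k\delta_{m_k}]$ is supported on $[b_k+\frac23,b_{k+1})$. Its density is at most $3(s(q)-1)\le\frac32s(q)$. Anchors have $J_k\le\eta$, so (i) gives $\mathbb EY^*_k\le9\eta+\chi_k$.

Let $\nu$ be the sum of $(1+18\eta)\sum_ku_k$ and the measure with density $\frac32s$ on $\bigcup_{k<K}[b_k+\frac23,b_{k+1})$. Substituting the two bounds into (5) gives $\mathbb E\mu\le\nu+\sum_k\chi_k\nu_k$.

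Since $\omega_k\le5$, the coefficient of each $u_k$ in $\nu+\sum_k\eta\omega_k\nu_k$ is at most $1+18\eta+35\eta$. The supports of the $u_k$ and the intervals $[b_k+\frac23,b_{k+1})$ are pairwise disjoint. On the support of $u_k$, the density is therefore at most

$$\frac{1+53\eta}{\frac23-3\eta}\le\frac32(1+61\eta)\le\frac32(1+61\eta)s(q),$$

where we used $\eta\le1/100$.

(iii) Let $B'$ be $B$ without its last index. On the auxiliary line, the intervals of the indices in $B'$ are consecutive and contain no selected point. Their union contains no interval $[j,j+1)$ with $j\in\mathbb Z$, and so $\sum_{k\in B'}\omega_k\le2/\eta$.

Only indices in $B'$ can be regular. For a regular $k$, (9) gives

$$R_k\le v_{k+1}-\varphi(b_k)-1\le\sigma_k+\big(v_{k+1}-\varphi(b_{k+1})\big).$$

By (11), $\mathbb ER_k\le\sigma_k+3J_{k+1}$ for $k\in B'$. Only the last index of $B$ can be a cut, so the proof of (i) gives $\sum_{k\in B}\mathbb EY_k\le9\sum_{k\in B}J_k+1$. The expected mass of $\mu_B$ is thus at most

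$$\sum_{k\in B'}\sigma_k+21\sum_{k\in B}J_k+2\le21\Big(\frac2\eta+2\Big)+2\le\frac{43}\eta.\qquad\square$$

### Proof of Lemma 8

The low plan has cost $0$. The high plan holds at most one unit at the end of each late period and none at the end of period $T$, so its cost is at most $T$.

Give every item weight $2/3$ on its low plan and $1/3$ on its high plan. All loads are then at most $2QM$, and hence $z_{LP}\le nT$.

In the Yes case, use the high plan in copy $c$ for the vertices of color $c$, where $c=1,2,3$. Use the low plan for all other items. Each edge has at most $2Q+1$ low items and at most $Q+2$ high items, so the edge pairs respect the capacity. Each bundle has $Q$ low items and $Q/2$ high items, so the loads in its closing pair are at most $2QM$. The opening pairs have load at most $M+1$. Thus $\mathrm{OPT}\le nT$.

In the No case, consider a solution of cost less than $\xi M$. Every item enters every pair with stock less than $\xi M$ and ends the horizon with stock less than $1$. It therefore orders in each of its edge pairs and in the early period of its closing pair. We distinguish two kinds of items.

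1. The item also orders in the late period of its closing pair. At the start of any of its edge pairs, its remaining production is then at least its remaining demand. Its stock at that moment is at most its final stock, which is less than $1$. So it orders in the early period of every one of its edge pairs.
2. The item does not order in that period. Then it orders at least $(2-\xi)M$ in the early period of its closing pair.

Suppose at least a fraction $\xi$ of the items are of the first kind. Then the same is true in one of the three copies, so some edge consists of such items. Its early period has load at least $3QM$.

Otherwise, in some bundle more than a fraction $1-\xi$ of the items are of the second kind. Its early period has load at least $(1-\xi)(2-\xi)\frac{3Q}2M\ge(1-2\xi)3QM$. □

### Proof of Lemma 9

In the Yes case, each color appears at most $P^2-(P-1)^2<2P$ times on an edge. An item of color $c$ orders exactly its current MOQ in each of the following periods:

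- the late period of its opening round;
- the late period of each of its rounds $(c,r,e)$;
- the $c$-th early period of each of its rounds $(c',r,e)$ with $c'\ne c$.

Its stock is $a_0$ after the opening round. A round of level $j$ with first index $c$ takes the stock from $a_{j-1}$ to $a_j$, and the entering stock covers the early demand of that round. The other rounds leave the stock unchanged. This is a plan with final stock $0$ and cost at most $Ta_0$. Each period has at most $2P$ orders of size at most $2M$, so the solution is feasible.

In the No case, consider a solution of cost less than $M$. Every item enters every round with stock less than $M$ and has final stock less than $1$. Fix an item. Its stock after its opening round is at least $a_0$.

Call a round of level $j$ a *move* if the item does not order in any early period of the round. In a move, the entering stock is at least $a_{j-1}$, and the item orders in the late period. Hence the stock falls by at most $a_{j-1}-a_j$ and ends at $a_j$ or more. In a round that is not a move and comes after the item's opening round, the stock does not fall. There are $P$ rounds of each level, so all moves of level greater than $j$ together lower the stock by at most $Pa_j$.

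We claim that, for each $j$, the last move of level at most $j$ exists and has level exactly $j$. Otherwise there is a moment at which the stock is at least $a_{j-1}$ and after which all moves have level greater than $j$. The final stock would then be at least $a_{j-1}-Pa_j=1$, a contradiction.

Let $c_j$ be the first index of the round $(c,r,e)$ of this move. By definition, $c_1\le c_2\le\dots\le c_g$. So there are at most $P-1$ values of $r$ for which $c_j$ is not constant over the levels belonging to $r$.

There are $n$ items and $nP$ values of $r$. Hence, for some $r$, every item $v$ has a single value $c(v)$ over the levels belonging to $r$. An isolated vertex receives an arbitrary value. Some color class of this $P$-coloring has at least $n/P$ vertices and therefore contains an edge $e$. If $c$ is its color, then all $P^2$ items of $e$ order in the late period of round $(c,r,e)$. The load of that period is at least $P^2M$. □

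## B Additional Lemmas

The following lemma is a version of the rounding theorems of Beck and Fiala [21] and Karp *et al* [22]. We include the proof for completeness.

**Lemma 10.** Suppose we are given finitely many groups of options, with a probability distribution on each group. Each option has a cost and a vector in $\mathbb R^T_+$ whose entries sum to at most $\Delta>0$. All data are rational. In polynomial time we can select one option from each group such that the total cost is at most its expectation, and each coordinate of the total vector exceeds its expectation by at most $2\Delta$.

*Proof.* Introduce one variable per option, initially equal to its probability. A variable is *floating* if it lies strictly between $0$ and $1$. A coordinate is *active* if its entries, summed over the floating options, exceed $2\Delta$.

Suppose $F>0$ variables are floating. Each group that contains one contains at least two, so there are at most $F/2$ such groups. Fewer than $F/2$ coordinates are active. Hence some non-zero direction in the floating variables preserves all group sums and all active coordinates. Choose its sign so that the cost does not increase, and move until another variable reaches $0$ or $1$. Repeat until no variable is floating.

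A coordinate keeps its initial value while it is active. Once it becomes inactive, each variable that is still floating changes by at most $1$ in total. The coordinate therefore grows by at most $2\Delta$. □
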